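# Activation Times in Vesicle-Mediated Signaling: The Exact High-Threshold Law for Renewal Spike Trains

Claude

*Autonomous unpublished manuscript*

## Abstract

Synapses and endocrine cells release molecules in bursts, and their targets respond when the molecule count reaches a threshold. We determine the mean activation time of the batch arrival–degradation model up to a factor that tends to one as the threshold grows, at fixed model parameters. The vesicle content may have any bounded distribution. Without vesicle depletion, the spike intervals are independent and may follow any positive law of finite mean. With depletion, we also assume that intervals shorter than $t$ have probability $O(t^a)$ for some $a>0$. The result is a Kramers-type law, whose barrier and threshold-dependent prefactor follow from one scalar equation. The remaining amplitude is periodic in the threshold, and an integral test guarantees that it is constant. Without depletion this test is sharp. An equivalent formula, with no undetermined amplitude, gives the activation time in terms of the stationary factorial moments. The rescaled activation time becomes exponentially distributed.

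## 1 Introduction

A chemical synapse converts action potentials into a fluctuating number of transmitter molecules. Each spike triggers the fusion of a random number of vesicles, and the released molecules are then cleared one at a time. If the response requires many more molecules than one spike can supply, it has to wait for an unusual sequence of releases. Its timing then depends jointly on the spike intervals, the release sizes and the speed at which vesicles are replaced.

Hauke, Voits and Schwarz [1] studied this problem in a batch arrival–degradation model, building on exact results for quantal release [2]. They solved the master equation for Poisson arrivals and computed stationary moments for gamma-distributed intervals, also under depletion. Their first-passage times came from sampling. These times grow faster than exponentially with the threshold, approach the mean recurrence time, appear exponentially distributed, and differ strongly between spike trains of equal rate.

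Without depletion the model is the queue $GI^X/M/\infty$. For single arrivals, Takács solved it through binomial moments, which have a product form [3]. For batches there is a recursion [4], but the probabilities are alternating sums of the moments.

The closest first-passage results concern renewal shot noise, in which decay is deterministic. For exponentially distributed jumps, Brémont found a high-threshold product formula [5]. Wang and Zhang determined its range of validity and obtained an exact series, an asymptotic equivalent and an exponential limit for arbitrary intervals [6]. Both works use the memoryless overshoot of exponential jumps, and Brémont identifies the unknown overshoot as the obstacle for other jump laws. For shot noise with bounded jumps, logarithmic tail asymptotics are given in [7, 8], and finer results for Poisson arrivals in [9]. Vesicle release is bounded, and under depletion it also depends on earlier releases.

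Here we derive the activation law for this situation, including its prefactor. We need neither a density nor regular variation of the intervals, because convexity of Laplace transforms supplies the required regularity. The proof follows a growing set of molecules that are conditioned to survive. It adapts several known ideas: many-to-few changes of measure [10], asymptotic integration of difference equations [11], the martingale proof of the Choquet–Deny theorem [12], and regeneration [13]. The equation for the barrier is of the type suggested by WKB theory [14].

Section 2 specifies the model. Section 3 states the result for the stationary distribution, and Section 4 converts it into an activation law and works out examples. Section 5 discusses depletion and Section 6 the limitations. The longer proofs are in the Supplemental Material.

## 2 Model

We measure time in units of the molecular lifetime, so that molecules are removed independently at rate one. The spike intervals are independent copies of a random variable $\tau>0$ with mean $1/\lambda<\infty$. We write
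$$\varphi(\theta)=\mathbb E e^{-\theta\tau},\qquad \delta=\operatorname{ess\,inf}\tau .$$

There are $V\ge1$ release sites, and each empty site refills at rate $\xi\in(0,\infty]$. At a spike, each docked vesicle fuses with probability $\rho\in(0,1]$. Vesicle contents are independent, take values in $\{0,\dots,c\}$, and have generating function $Q_C$. The largest content $c\geq 1$ has probability $q_*>0$. One spike therefore releases at most
$$M=cV$$
molecules. The case $\xi=\infty$ is the model without depletion. With $V=\rho=1$, it includes every nonzero bounded release size distribution.

If $\xi<\infty$, we assume throughout that
$$\mathbb P(\tau\le t)=O(t^a)\quad(t\to0)\qquad\text{for some }a>0. \tag{1}$$
This holds for gamma intervals, bounded densities and trains with a refractory period. If $\xi=\infty$, no such condition is imposed.

Let $N_j$ and $D_j$ be the numbers of molecules and docked vesicles just after spike $j$, and let $m$ be the release size of the first spike. One interval and its closing spike are described by the matrix
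$$H(\theta,z)_{dd'}=\mathbb E\big[e^{-\theta\tau}z^m;\,D_1=d'\mid D_0=d\big].$$
Explicitly,
$$H(\theta,z)_{dd'}=\sum_v \mathbb E\big[e^{-\theta\tau}\mathrm{Binom}(v\,|\,V-d,1-e^{-\xi\tau})\big]\,\mathrm{Binom}(d+v-d'\,|\,d+v,\rho)\,Q_C(z)^{d+v-d'} .$$
Let $\Lambda(\theta,z)$ be its spectral radius, and let $\langle m\rangle$ be the stationary mean release size. For $x>\lambda\langle m\rangle$, the equation
$$\Lambda\big(x(1-1/z),\,z\big)=1 \tag{2}$$
has a unique root $z(x)>1$ (Supplement IIA). Without depletion it reads $Q(z)\,\varphi(x(1-1/z))=1$, where $Q(z)=\mathbb Ez^m$. We define the barrier
$$I(n)=\int_{\lambda\langle m\rangle}^n\ln z(x)\,dx. \tag{3}$$

We will also use
$$\psi(\theta)=(\rho q_*)^V\,\mathbb E\big[e^{-\theta\tau}(1-e^{-\xi\tau})^V\big],\qquad y(\theta)=\psi(\theta)^{-1/M}. \tag{4}$$
For integer $\theta$, $\psi(\theta)$ is the probability that $\theta$ given molecules survive an interval while an empty pool refills completely and then releases $M$ molecules. Supplement IID shows that $z(x)\sim y(x)$, where $\sim$ means that the ratio tends to one.

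## 3 Probability distribution of the molecule count

Let $\pi^+$ be the stationary post-release distribution, and let $b_k=\sum_n\binom nk\pi_n^+$ be its binomial moments. Thus $k!\,b_k$ are the factorial moments of [1]. Without depletion they follow from $b_0=1$ and
$$(1-\varphi(k))\,b_k=\sum_{i=1}^{\min(k,M)}\mathbb E\binom mi\,\varphi(k-i)\,b_{k-i}. \tag{5}$$

**Theorem 1.** *For the model of Section 2 there are positive numbers $A_n$ with $A_{n+M}=A_n$ such that, as $n\to\infty$,*
$$\frac1{\pi^+_{\ge n}}\sim\frac1{\pi_n^+}\sim\sum_{k=0}^n\binom nk\frac1{b_k}\sim\lambda A_n\,z(n)^{-M/2}e^{I(n)} .$$
*The amplitude $A_n$ is independent of $n$ if*
$$\sum_{k\geq1}\psi(k)^{1/M}=\infty,\qquad\text{equivalently}\qquad\int^\infty\frac{dx}{z(x)}=\infty. \tag{6}$$
*If the series converges, then $\pi_n^+\sim b_n$.*

The proof occupies Supplements I–III. Its mechanism is as follows. On the way to a high count, almost every spike releases $M$ molecules and almost no molecule is lost. The count therefore advances in steps of $M$ and tends to remember its residue modulo $M$. Defects that change the residue by one have probability of order $1/z$. Under (6) there are infinitely many of them, and the memory is erased.

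## 4 First passage to a threshold

### 4.1 Activation Law

Start the process in any fixed state at the beginning of an interval. Let $T_n$ be the first time at which the count is at least $n$.

**Theorem 2.** *For the model of Section 2, as $n\to\infty$,*
$$\boxed{\ \langle T_n\rangle\sim A_n\,z(n)^{-M/2}\exp\Big(\int_{\lambda\langle m\rangle}^n\ln z(x)\,dx\Big)\sim\frac1\lambda\sum_{k=0}^n\binom nk\frac1{b_k}\ } \tag{7}$$
*with the amplitudes of Theorem 1. Moreover, $\mathbb P(T_n>t\langle T_n\rangle)\to e^{-t}$ for every $t\ge0$.*

*Proof.* Call a spike a *reset* if it finds no molecules and releases $M$. After a reset the state is $(M,0)$, so resets divide the process into independent, identically distributed blocks. By Lemma 1 in Supplement I, the number $J$ of spikes in a block has finite mean. The mean duration of a block is $\mathbb EJ/\lambda$.

Let $p_n$ be the probability that a block reaches $n$. The mean number of its spikes with count at least $n$ is $\pi^+_{\ge n}\mathbb EJ$. The first of these has count below $n+M$. By Lemma 1, the conditional mean number of further ones tends to zero. Hence $p_n\sim\pi^+_{\ge n}\mathbb EJ$.

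The index of the first successful block is geometric with parameter $p_n$. By Wald's identity, the mean total duration of the blocks up to and including this one is $\mathbb EJ/(\lambda p_n)$. The successful block itself has mean duration $o(1/p_n)$, because block durations are integrable and $p_n\to0$. The delay before the first reset has finite mean and contains an activation with vanishing probability. Thus
$$\langle T_n\rangle\sim\frac1{\lambda\pi^+_{\ge n}},$$
and Theorem 1 gives (7). The exponential limit follows from that of the geometric index and the law of large numbers. ∎

The second form of (7) determines the amplitudes in the first. It involves only the firing rate and the stationary moments, and it has the same form with and without depletion.

It also compares trains. Suppose that $\xi=\infty$ and that two trains of equal rate drive the same synapse, with $\varphi_1(k)\ge\varphi_2(k)$ for all $k$. This holds if the first interval law is more variable in the convex order. By (5) the first train has the larger moments, so $\limsup_n\langle T_n\rangle_1/\langle T_n\rangle_2\le1$.

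### 4.2 Poisson Train and Fixed-Interval Train

For the Poisson train without depletion, the amplitude can be found independently. The pre-release count has generating function $e^{P(z)}$, where $P(z)=\lambda\int_1^z\frac{Q(u)-1}{u-1}du$. Equation (2) becomes $zP'(z)=x$, and $I(n)=n\ln z-P(z)$ at $z=z(n)$. Hayman's formula [15] gives the pre-release probabilities $\pi_n^-\sim e^{-I(n)}/\sqrt{2\pi Mn}$. The balance of crossings, $n\pi_n^-=\lambda(\pi^+_{\ge n}-\pi^-_{\ge n})$, then yields
$$\langle T_n\rangle^{(P)}\sim\sqrt{2\pi M/n}\;e^{I(n)} .$$
This agrees with (7), since $z(n)^M$ is asymptotically proportional to $n$.

For the fixed-interval train, with or without depletion,
$$\psi(\theta)=p_*e^{-\theta/\lambda},\qquad p_*=\big[\rho q_*(1-e^{-\xi/\lambda})\big]^V .$$
The difference $\ln z(x)-\ln y(x)$ is exponentially small, by (S4) and (S9). Hence
$$\langle T_n\rangle^{(F)}\sim A_n'\;p_*^{-n/M}\exp\Big(\frac{n(n-M)}{2\lambda M}\Big),\qquad A'_{n+M}=A'_n>0. \tag{8}$$

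The amplitude can really oscillate. Take $\xi=\infty$ and $m\equiv2$, and put $r=e^{-1/\lambda}$. Then $\sum_kb_ks^k=\prod_{j\ge0}(1+sr^j)^2$. By Euler's identity, the coefficient of $s^i$ in $\prod_{j\ge0}(1+sr^j)$ is $r^{i(i-1)/2}/\prod_{j=1}^i(1-r^j)$. Convolution and dominated convergence give
$$\lambda\langle T_n\rangle^{(F)}\sim\frac1{b_n}\sim\frac{\prod_{j\ge1}(1-r^j)^2}{\sum_{j\in\mathbb Z+n/2}r^{j^2}}\;e^{n(n-2)/(4\lambda)} .$$
By Poisson summation, the denominator is strictly larger for even $n$ than for odd $n$.

### 4.3 Onset of Oscillations

Oscillations require neither periodic firing nor a refractory period. Without depletion, condition (6) marks the exact boundary.

**Proposition 3.** *Let $\xi=\infty$, and fix $M\ge2$ and the interval law. The amplitude is constant for every release size distribution with maximum $M$ if and only if $\sum_k\varphi(k)^{1/M}=\infty$.*

The proof is in Supplement IVA. For gamma intervals of shape $\alpha$, the condition is $\alpha\le M$.

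## 5 Vesicle Depletion

Depletion can reverse the order of the mean post-release counts of regular and irregular trains [1]. It cannot reverse the order of their activation times at high thresholds. Indeed, $\ln z(x)/x\to\delta/M$, so (7) gives $n^{-2}\ln\langle T_n\rangle\to\delta/(2M)$. Among the trains of Section 2 with rate $\lambda$, only the fixed-interval train attains the largest value $\delta=1/\lambda$.

For gamma intervals, $\psi(\theta)$ is of order $\theta^{-\alpha}$ when $\xi=\infty$, and of order $\theta^{-\alpha-V}$ for every finite $\xi$. Any finite replenishment rate thus changes the leading barrier from $\frac\alpha Mn\ln n$ to $\frac{\alpha+V}Mn\ln n$. Condition (6) becomes $\alpha+V\le M$.

Because (7) includes the prefactor, it also identifies all the features of an irregular train that matter beyond a constant factor.

**Corollary 4.** *Suppose that near zero the intervals have a density $f(t)=f_0+f_1t+O(t^2)$ with $f_0>0$, and put $\nu=f_0+f_1/f_0$. If $\xi=\infty$, let $\chi=1$. If $\xi<\infty$, let $\chi=V+1$ and assume $c\ge2$. Then for some $C>0$,*
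$$\langle T_n\rangle\sim C\,n^{-\chi\nu/M}\,\langle T_n\rangle^{(P,f_0)},$$
*where the last factor refers to the same synapse driven by a Poisson train of rate $f_0$.*

The proof is in Supplement IVB. Here $f_0$ is the firing hazard immediately after a spike, and $\nu$ is its logarithmic slope. Once these two numbers are fixed, the rest of the interval law, including the mean firing rate, affects only $C$.

## 6 Summary and Discussion

We have determined the high-threshold activation time for bounded vesicle release driven by a renewal train, assuming (1) in the presence of depletion. This proves the three properties observed in [1]: super-exponential growth, agreement with the mean recurrence time, and the exponential limit. It also gives the prefactor and shows that the maximal burst size can remain visible in it at arbitrarily high thresholds.

All parameters are fixed in these limits. We prove no error bound uniform in $c$, $V$ or $\lambda$. For vesicles with thousands of molecules, we therefore make no claim about accuracy at the moderate thresholds sampled in [1]. The amplitudes are determined by the moment formula, but have closed forms here only in examples. Unbounded vesicle contents, correlated intervals and time-dependent rates are not covered.

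# Supplemental Material

Constants $C$ depend only on the model and may change from line to line. We write $u\asymp v$ if $u/v$ is bounded above and away from zero. Congruences are modulo $M$.

## I. Returns to a High Level

**Lemma 1.** *Let $J\geq 1$ be the index of the first reset. There is $\beta<1$ such that $\mathbb P_{n,d}(J>j)\le(1+n)\beta^j$. Moreover,*
$$R_n:=\sup_{n'\le n+M,\;d}\mathbb E_{n',d}\,\#\{1\le j<J:N_j\ge n\}\longrightarrow0 .$$

*Proof.* From $(n,d)$, the next spike is a reset with probability at least
$$r_n=(\rho q_*)^V\,\mathbb E\big[(1-e^{-\tau})^n(1-e^{-\xi\tau})^V\big]>0 .$$
Choose $v_0\ge2/(1-\varphi(1))$ so large that $M+1\le v_0r_n+(1-\varphi(1))n/2$ for all $n$. Then
$$\mathbb E_{n,d}[v_0+N_1;\,J>1]\le v_0(1-r_n)+\varphi(1)n+M\le(1-1/v_0)(v_0+n).$$
Iteration proves the first claim.

Let $O_j$ count the initial molecules still present at spike $j$, so that $N_j\le O_j+Mj$. For fixed $j$, we have $\mathbb P(O_j\ge n-Mj)\to0$ uniformly in $n'\le n+M$, by the law of large numbers and $\tau>0$. For $j\le n/(2M)$, Markov's inequality bounds this probability by $C\varphi(1)^j$. The sum over these $j$ therefore tends to zero by dominated convergence. The first claim controls the sum over larger $j$. ∎

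In particular, $(N_j,D_j)$ has a unique stationary law.

## II. Release Cycles

### A. The function $z(x)$

If $\rho=1$, only $D=0$ occurs after a spike, and we discard the other states. With this convention $H$ has positive entries. They are log-convex in $(\theta,\ln z)$, so $\ln\Lambda$ is convex in these variables [16]. Also, $\Lambda$ is strictly decreasing in $\theta$ and strictly increasing in $z$, and for $z\ge1$
$$\Lambda(\theta,1)=\varphi(\theta),\qquad\psi(\theta)z^M\le\Lambda(\theta,z)\le\varphi(\theta)z^M .$$
Hence $\Lambda(\theta,\zeta)=1$ defines a strictly increasing function $\zeta(\theta)$, smooth for $\theta>0$, with $\zeta(0)=1$ and $\zeta(\infty)=\infty$. The set $\{\ln\Lambda\le0\}$ is convex, so $\ln\zeta$ is concave.

It follows that $1-1/\zeta$ is strictly concave and vanishes at zero. Therefore $x(\theta)=\theta/(1-1/\zeta(\theta))$ has positive derivative and tends to infinity. At $(0,1)$ we have $\partial_\theta\Lambda=-1/\lambda$ and $\partial_z\Lambda=\langle m\rangle$, so $x(0+)=\lambda\langle m\rangle$. The unique root of (2) is thus $z(x)=\zeta(\theta(x))$.

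Put $s=\zeta-1$ and $\sigma=\ln s$. Since $u\mapsto\ln(e^u-1)$ is increasing and concave, so is $\sigma$. It is integrable at zero. With $\theta=\theta(n)$,
$$I(n)=n\ln z(n)-\theta\sigma(\theta)+\int_0^\theta\sigma . \tag{S1}$$
Indeed, both sides have derivative $\ln z(n)$ and vanish as $\theta\to0$.

Finally, $\ln y$ is increasing, concave and unbounded. The tilted mean interval $\bar\tau=-\psi'/\psi=M(\ln y)'$ decreases to $\delta$.

### B. Dominance of full releases

For $0\le i\le M$, define
$$w_\theta(d,i,d')=\mathbb E\Big[e^{-\theta\tau}\binom mi;\,D_1=d'\Bigm|D_0=d\Big].$$
Then $w_\theta(0,M,0)=\psi(\theta)$ and $\sum_iw_\theta(d,i,d')s^i=H(\theta,1+s)_{dd'}$.

**Lemma 2.** *There is $\kappa\in(0,\frac12]$ with the following property. Put $\varepsilon=y^{-\kappa}$, $e_0=0$, and $e_d=cd-\kappa$ for $d\ge1$. For $(d,i,d')\ne(0,M,0)$,*
$$w_\theta(d,i,d')\,y(\theta)^{\,i+e_{d'}-e_d}\le C\varepsilon(\theta). \tag{S2}$$
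*Every nonzero weight satisfies $0\le-\partial_\theta\ln w_\theta\le\bar\tau(\theta)$.*

*Proof.* We first choose $\kappa$ so that $\varphi^{1/V}\le Cy^{-2\kappa}$. For $\xi=\infty$, take $\kappa=\frac12$. For $\xi<\infty$, condition (1) gives $\psi\ge C^{-1}t^V(\varphi-Ct^a)$ for $t\le1$. Taking $t=(\varphi/2C)^{1/a}$ gives $\psi\ge C^{-1}\varphi^{1+V/a}$, which suffices.

Consider the part of $w_\theta(d,i,d')$ in which $v$ sites refill. It vanishes unless $i\le c(d+v-d')$. By Hölder's inequality it is at most
$$C\,\mathbb E\big[e^{-\theta\tau}(1-e^{-\xi\tau})^v\big]\le C\varphi^{1-v/V}y^{-cv}.$$
After multiplication by $y^{i+cd'-cd}$, this part is bounded. It is $O(y^{-2\kappa})$ unless $v=V$, $d=0$ and $i=c(V-d')$. Replacing $cd$ by $e_d$ multiplies transitions from $0$ to $d'\ne0$ by $y^{-\kappa}$ and transitions from $d\ne0$ to $0$ by $y^\kappa$. It leaves the others unchanged. This proves (S2).

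Each weight has the form $\mathbb E[e^{-\theta\tau}(1-e^{-\xi\tau})^Vu(\tau)]$ with $u\geq0$ nonincreasing. Reweighting by a nonincreasing function cannot increase the mean of $\tau$. This gives the last claim. ∎

A *cycle* runs from one spike with $D=0$ to the next. Cycles are independent and identically distributed. Their number of spikes $L$ has a geometric tail, since each spike empties the pool with probability at least $\rho^V$. Let $S$ be the duration of a cycle. Let $\tilde m\le ML$ be the number of molecules released in it that are present at its end. At the ends of cycles, the count evolves by
$$N\mapsto\mathrm{Binom}(N,e^{-S})+\tilde m .$$
Its stationary law $\pi^\circ$ is the stationary law of $N_j$ given $D_j=0$. We denote its binomial moments by $b_k^\circ$, and set
$$W_k(i)=\mathbb E\Big[e^{-kS}\binom{\tilde m}i\Big].$$

A *path* is a sequence $\omega=(d_0,i_1,d_1,\dots,i_L,d_L)$ in which $d_l=0$ exactly for $l=0$ and $l=L$. Write $|\omega|=\sum_l i_l$ and $\omega_*=(0,M,0)$. There are at most $C^L$ paths of length $L$. We sort the $i$ chosen molecules by the spike that released them and require each to survive all later intervals. This gives
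$$W_k(i)=\sum_{|\omega|=i}w_k(\omega),\qquad w_k(\omega)=\prod_{l=1}^Lw_{k_l}(d_{l-1},i_l,d_l),$$
where $k_l=k+i_1+\dots+i_{l-1}$.

Let $\bar w_\theta(\omega)$ be the same product with every $k_l$ replaced by $\theta$. The matrix $H(\theta,\zeta(\theta))$ is diagonally conjugate to an irreducible stochastic matrix, whose chain returns to $0$ almost surely. Hence
$$\sum_\omega\bar w_\theta(\omega)\,s(\theta)^{|\omega|}=1. \tag{S3}$$
The term of $\omega_*$ is $(s/y)^M$, so $s\le y$. By (S2), every other term is at most $(C\varepsilon)^L$. Therefore
$$s(\theta)=y(\theta)\big(1-O(\varepsilon(\theta))\big). \tag{S4}$$

### C. Harmonic weights

For $k\geq1$, put
$$\hat F_k=\exp\Big(\int_0^k\sigma-\frac M2\sigma(k)\Big).$$

**Lemma 3.** *There is a positive sequence $(F_k)_{k\geq1}$ such that $F_k/\hat F_k$ has a positive finite limit and*
$$\sum_{i\ge0}W_k(i)F_{k+i}=F_k\quad(k\ge1),\qquad\sum_{i\ge1}W_0(i)F_i=1. \tag{S5}$$

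*Proof.* The functions $\sigma$ and $\ln y$ are Lipschitz on $[1,\infty)$. For $0\le i\le M$ we thus have $\hat F_{k+i}/\hat F_k\le Cy(k)^i$ and $y(k+i)\le Cy(k)$. When (S2) is multiplied along a path, the factors $y^{e_d}$ cancel up to $C^L$. This gives
$$w_k(\omega)\,\hat F_{k+|\omega|}/\hat F_k\le(C\varepsilon(k))^L\qquad(\omega\ne\omega_*). \tag{S6}$$
So $\sum_{i\geq1}W_k(i)\hat F_{k+i}$ is finite for all $k$ beyond some $k_0$.

For $0\le k<k_0$, cut each path when its level first reaches $k_0$ or more, if it does. The remaining pieces have bounded total contribution, by the same estimate. The initial pieces with $l$ steps have total weight at most $(1+Ml)^{k_0+M}\,\mathbb P(L\ge l)$, which is summable. The series is therefore finite for every $k\geq0$.

For large $k$, we compare $\sum_\omega w_k(\omega)\hat F_{k+|\omega|}/\hat F_k$ with (S3) at $\theta=k$, term by term. For $\omega_*$, the logarithm of the ratio of the two terms is
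$$\int_k^{k+M}\sigma-\frac M2\big(\sigma(k)+\sigma(k+M)\big)\in\big[0,\ M^2(\sigma'(k)-\sigma'(k+M))\big], \tag{S7}$$
by concavity. This is summable in $k$.

For any other path, both terms are at most $(C\varepsilon(k))^L$. By Lemma 2, the logarithm of their ratio is $O(L^2(\bar\tau(k)+\sigma'(k)))$. The total difference over these paths is thus $O(\varepsilon(k)(\bar\tau(k)+\sigma'(k)))$. This is also summable, because $\varepsilon\le s^{-\kappa}$ and the functions $y^{-\kappa}(\ln y)'$ and $s^{-\kappa}(\ln s)'$ are decreasing and integrable at infinity. We conclude that
$$\sum_{i\geq0}W_k(i)\hat F_{k+i}=(1+\eta_k)\hat F_k,\qquad\sum_k|\eta_k|<\infty .$$

Since $W_k(0)\le\varphi(1)<1$, the positive numbers $\alpha_k=1+\eta_k/(1-W_k(0))$ satisfy $\sum_k|\ln\alpha_k|<\infty$. Let $X_j$ be the strictly increasing Markov chain that steps from $k$ to $k+i$, $i\ge1$, with probability proportional to $W_k(i)\hat F_{k+i}$. Define
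$$F_k=\hat F_k\;\mathbb E_k\prod_{j\ge0}\alpha_{X_j}.$$
Conditioning on the first step gives the first equation of (S5). Also $|\ln(F_k/\hat F_k)|\le\sum_{l\ge k}|\ln\alpha_l|\to0$. Multiplying $F$ by a constant gives the second equation. ∎

By (S4), $F_{k+1}/F_k\asymp y(k)$. If $\delta=0$, then $F_{k+1}/F_k\sim y(k)\sim y(k+1)$.

### D. The binomial sum

Define
$$h(n)=\sum_{k=1}^n\binom nkF_k .$$

**Lemma 4.** *For some $C_0>0$,*
$$h(n)\sim C_0\,z(n)^{-M/2}e^{I(n)}. \tag{S8}$$
*Also $z(x)\sim y(x)$. Consequently $h(n+1)/h(n)\asymp y(n)$, and $h(n+1)/h(n)\sim y(n)$ if $\delta=0$.*

*Proof.* Write $\theta=\theta(n)$, $s=s(\theta)$ and $\sigma=\sigma(\theta)$. Let $B$ be binomial with parameters $n$ and $s/(1+s)=\theta/n$. By (S1),
$$h(n)=e^{I(n)}s^{-M/2}\;\mathbb E\big[(F_B/\hat F_B)\,e^{\Delta(B)};\,B\ge1\big],$$
where
$$\Delta(k)=\int_\theta^k(\sigma(u)-\sigma)\,du-\frac M2(\sigma(k)-\sigma).$$
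By concavity, $|\sigma(u)-\sigma|\le\ell|u-\theta|$ for $u\ge1$, where $\ell=(\sigma-\sigma(1))/(\theta-1)$. This slope is bounded and satisfies $\ell\sim\sigma/n$. With $X=|B-\theta|\sqrt{\sigma/n}$, we obtain
$$|\Delta(B)|\le\big(\tfrac12+o(1)\big)X^2+CX,\qquad\mathbb EX^2\le\sigma/s\to0 .$$

Hoeffding's Theorem 1 [17] bounds the probability that a $\mathrm{Binom}(n,p)$ variable exceeds its mean by at least $u$ by $e^{-\gamma(p)u^2/n}$. Here $\gamma(p)=\ln((1-p)/p)/(1-2p)$ for $p<\frac12$, and $\gamma(p)=1/(2p(1-p))$ otherwise. For both $B$ and $n-B$, this constant is at least $\sigma$. Hence $\mathbb P(X\ge u)\le2e^{-u^2}$.

It follows that $e^{\Delta(B)}\mathbf 1_{B\geq1}$ is bounded in $L^{3/2}$ for large $n$ and tends to one in probability. Since $B\to\infty$ in probability and $s\sim z(n)$, this proves (S8).

Finally, also for real $n$,
$$0\le\sigma(n)-\sigma(\theta)\le\ell(n-\theta)=O(\sigma/s). \tag{S9}$$
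Together with (S4), this gives $z(n)\sim y(n)$. ∎

## III. Tagged Molecules

### A. The tagged chain

We define a Markov chain $(K_j,U_j)$ of tagged and untagged molecules, with law $\mathbb P^*$. Tagged molecules never decay. From $(k,u)$ with $k\ge1$, draw a cycle and an integer $i\ge0$ from the original cycle law weighted by
$$e^{-kS}\binom{\tilde m}i\frac{F_{k+i}}{F_k}.$$
Then move to
$$\big(k+i,\ \mathrm{Binom}(u,e^{-S})+\tilde m-i\big).$$
The initial state is obtained by one such move from $k=0$ and $u$ with law $\pi^\circ$, using the weight $\binom{\tilde m}iF_i$ for $i\ge1$. By (S5), these are probability laws.

Put $N_j^*=K_j+U_j$. The sequence $K_j$ is itself a Markov chain. It is nondecreasing and tends to infinity. By (S6), for large $k$ and $l>M$,
$$\mathbb P^*(i\ne M\mid k)\le C\varepsilon(k),\qquad\mathbb P^*(\tilde m\ge l\mid k)\le(C\varepsilon(k))^{l/M}. \tag{S10}$$

The chain is linked to the original model by
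$$\sum_{j\ge0}\mathbb P^*(K_j=k,\,N_j^*=n)=\pi_n^\circ\binom nkF_k. \tag{S11}$$
To see this, count the $k$-element sets of molecules present at the end of a stationary cycle, on the event that the count is $n$. Sort the sets by the cycle, $j$ steps earlier, in which their oldest member was released. Each cycle contributes $\binom{\tilde m}i$ choices of new members and a factor $e^{-k'S}$ for the survival of the $k'$ earlier members. The other molecules decay freely. These are the weights of the tagged chain, whose factors $F$ telescope to $F_k$.

The mean numbers of visits of $K$ to $k$ and of $N^*$ to $n$ are therefore
$$G_K(k)=b_k^\circ F_k,\qquad G_{N^*}(n)=\pi_n^\circ\,h(n). \tag{S12}$$

The same count can record the number of molecules $r\geq1$ cycles earlier. It shows that $\sum_j\mathbb P^*(N_j^*=n',N_{j+r}^*=n)$ is the stationary expectation, on the event that the two counts are $n'$ and $n$, of $\sum_{\mathcal A}F_{|\mathcal A|}$. Here $\mathcal A$ runs over the sets present at the later time that contain a molecule present at the earlier time. Such a molecule excludes a reset in between. Hence, for $n\le n'\le n+M$,
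$$\sum_{j<j'}\mathbb P^*(N_j^*=n',N_{j'}^*=n)\le\pi^\circ_{n'}h(n)R_n\le R_n\,G_{N^*}(n'). \tag{S13}$$
Restricting instead to a single full release with no loss gives
$$\sum_j\mathbb P^*(N_j^*=n,N_{j+1}^*=n+M)\ge\pi_n^\circ\,\psi(n)\big(h(n+M)-h(M)\big). \tag{S14}$$

### B. Entry points

For $Y=K$ or $Y=N^*$, let $Y^{(n)}$ be the first value of $Y$ that is at least $n$.

**Lemma 5.** *Let $Y=K$, or let $Y=N^*$ and $\delta=0$. Then*
$$\mathbb P^*(Y^{(n+1)}\equiv Y^{(n)})\to1,\qquad G_Y(n)=\mathbb P^*(Y^{(n)}\equiv n)+o(1).$$

*Proof.* We establish three facts.

(i) *$G_Y$ is bounded, and the mean number of pairs $j<j'$ with $n\le Y_j\le n+M$ and $Y_{j'}=n$ tends to zero.* For $K$, this holds because the chain is monotone and its holding probability $W_n(0)$ tends to zero. For $N^*$, let $Z$ count the visits to $n$. Since $Z-\binom Z2\le1$, (S13) gives $(1-R_n)G_{N^*}(n)\le1$. The claim now follows from (S13) and Lemma 1.

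(ii) *The mean number of steps from $n$ of size other than $M$ tends to zero.* For $K$, use (S10). For $N^*$, use (S14) and $\psi(n)h(n+M)/h(n)\to1$, which follows from Lemma 4.

(iii) *$\mathbb P^*(Y^{(n)}\ge n+M)\to0$.* Unless $Y_0\ge n$, this event requires a step of some size $l>M$ that starts in $[n-l,n-1]$. A step has size at most $\tilde m$. By (i) and (S10), the mean number of such steps taken with $K_j\ge k_0$ is at most $C\sum_{l>M}l\,(C\varepsilon(k_0))^{l/M}$. Almost surely only finitely many steps are taken with $K_j<k_0$. Let $n\to\infty$ and then $k_0\to\infty$.

The first assertion follows from (ii), since $Y^{(n+1)}=Y^{(n)}$ unless $Y^{(n)}=n$. By (i) and (iii), $G_Y(n)=\mathbb P^*(Y^{(n)}=n)+o(1)$. Using (iii) once more gives the second assertion. ∎

We have $\pi_n^\circ>0$ for $n\ge M$. By (S11), every state $(k,u)$ with $k\ge M$ is reached with positive probability. The first assertion of Lemma 5 therefore also holds for the chain started in any such state.

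### C. The residue modulo $M$

**Lemma 6.** *There is a positive $M$-periodic function $g$ with $G_K(n)-g(n)\to0$. If $\sum_k1/y(k)=\infty$, then $g\equiv1/M$ and also $G_{N^*}(n)\to1/M$.*

*Proof.* Take $Y=K$, or take $Y=N^*$ when the series diverges. Divergence implies $\delta=0$, because $y(k)\ge e^{\delta k/M}$. By Lemma 5, it suffices to find the limit law of $Y^{(n)}$ modulo $M$.

Every sequence of thresholds tending to infinity has a subsequence along which all the limits
$$\mu_{k,u}(r)=\lim_n\mathbb P^*_{k,u}(Y^{(n)}\equiv r)$$
exist. They are bounded harmonic functions of $(k,u)$.

*Step 1: shifting the chain.* For $k\ge2$, changing the initial number of tags from $k$ to $k\pm1$ changes the law of the first $j$ moves by the density
$$Z_j^\pm=e^{\mp(S_1+\dots+S_j)}\,\frac{F_{K_j\pm1}}{F_{K_j}}\,\frac{F_k}{F_{k\pm1}} .$$
The formula for $Z^+$ also holds for $k=1$. The nonnegative martingale $Z_j^+$ is almost surely bounded, while $F_{K_j+1}/F_{K_j}\to\infty$. Hence $\sum_jS_j=\infty$ almost surely.

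All initially untagged molecules therefore eventually decay. They influence neither the cycles nor the other molecules. So $\mu_{k,u}=\mu_k$ does not depend on $u$.

Now suppose $\delta=0$, and stop $Z^\pm$ when $Y$ first reaches $n$ or more. This time is finite under all three laws, so $\mathbb E^*_{k,u}Z^\pm=1$. Since $F_{l+1}F_{l-1}/F_l^2\to1$, we have $Z^+Z^-\to1$ as $k\to\infty$, uniformly in $n$ and in the path. By the Cauchy–Schwarz inequality,
$$\big(\mathbb E^*_{k,u}|Z^+-1|\big)^2\le\mathbb E^*_{k,u}\frac{(Z^+-1)^2}{Z^+}=\mathbb E^*_{k,u}\frac1{Z^+}-1\longrightarrow0 .$$
The law of $Y^{(n+1)}-1$ started from $(k+1,u)$ is thus close to that of $Y^{(n)}$ started from $(k,u)$, uniformly in $n$. With Lemma 5, this gives
$$\mu_{k+1}(r+1)-\mu_k(r)\to0\qquad(k\to\infty,\ \delta=0). \tag{S15}$$

*Step 2: invariance of the limit.* The bounded martingale $\mu_{K_j}$ converges almost surely to a random probability vector $\mu_\infty$ on $\mathbb Z/M\mathbb Z$. Along our subsequence, the law of $Y^{(n)}$ modulo $M$ under $\mathbb P^*$ tends to $\mathbb E^*\mu_\infty$.

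Let $\Gamma$ be the random subgroup generated by the step sizes that $K$ takes infinitely often. If $\delta=0$, applying (S15) along these steps shows that $\mu_\infty$ is invariant under $\Gamma$. If $\delta>0$, then $\sum_k\varepsilon(k)<\infty$. By (S10) and the boundedness of $G_K$, all but finitely many steps then equal $M$, and $\Gamma$ is trivial. So invariance holds in both cases.

*Step 3: the divergent case.* We may assume $M\ge2$. A step from $k$ has size $M-1$ with probability at least
$$\psi(k)F_{k+M-1}/F_k\ge\frac1{Cy(k)} .$$
By (S10), $K_j=O(j)$ almost surely. Since $y$ is increasing, $\sum_j1/y(K_j)=\infty$. The conditional Borel–Cantelli lemma shows that the size $M-1$ occurs infinitely often. Thus $\Gamma$ is the whole group, and $\mu_\infty$ is uniform. This holds for both choices of $Y$ and for every subsequence.

*Step 4: the convergent case.* Here $Y=K$. By (S10), a step from a large $k$ exceeds $M/\kappa$ with probability $O(1/y(k))$. The step sizes are therefore eventually bounded. Eventually only sizes that occur infinitely often are used, and $K_j$ modulo $M$ stays in one coset $\mathcal C$ of $\Gamma$. Writing $\mathcal F_j$ for the history up to step $j$, we obtain
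$$\mu_{K_j}(r)\le\mathbb P^*(r\in\mathcal C\mid\mathcal F_j)\longrightarrow\mathbf 1_{r\in\mathcal C}.$$
By Step 2, $\mu_\infty$ is the uniform law on $\mathcal C$. Its mean $g$ does not depend on the subsequence, which proves convergence.

It remains to show that $g>0$. Every large $k$ is visited with positive probability, so it suffices to find, for each $r$, a large $k$ with $\mu_k(r)>0$. If $\delta>0$, then $\mu_k(k)\to1$ by (S10). If $\delta=0$, take $k$ large and $r_0$ with $\mu_k(r_0)\ge1/M$. Then (S15) gives $\mu_{k+l}(r_0+l)>0$ for $0\le l<M$. ∎

### D. Proof of Theorem 1

By (S12) and Lemma 6, $b_k^\circ\sim g(k)/F_k$. We claim that
$$\frac1{\pi_n^\circ}\sim\frac{h(n)}{g(n)}\sim\sum_{k=0}^n\binom nk\frac1{b_k^\circ}. \tag{S16}$$
Any fixed number of initial terms in these sums is negligible, since $h$ grows faster than exponentially. In the divergent case, (S16) thus follows from (S12) and Lemma 6.

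In the convergent case, monotonicity of $y$ gives $k/y(k)\to0$. The ratio of the terms $k-1$ and $k$ of $h(n)$ is at most $kF_{k-1}/F_k$, which tends to zero as $k\to\infty$. Hence $h(n)\sim F_n$, and the last sum in (S16) is equivalent to $1/b_n^\circ$. Also $(n+1)b_{n+1}^\circ/b_n^\circ\to0$. The Bonferroni inequalities
$$b_n^\circ-(n+1)b_{n+1}^\circ\le\pi_n^\circ\le b_n^\circ$$
then give $\pi_n^\circ\sim b_n^\circ$. This proves (S16).

By (S16) and Lemma 4, $\pi^\circ_{n+1}/\pi^\circ_n\to0$.

It remains to include spikes that leave docked vesicles, which requires $\rho<1$. Modify such a spike by letting all remaining vesicles fuse with content $c$. This raises the count, empties the pool and changes the probability by a bounded factor. The modification is at most $2^V$-to-one. In the stationary state, therefore,
$$\mathbb P(N\ge n,\,D\ne0)\le C\,\mathbb P(N\ge n+1,\,D=0)=o(\pi_n^\circ).$$
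With $\varpi=\mathbb P(D=0)$, we obtain $\pi^+_{\ge n}\sim\pi_n^+\sim\varpi\pi_n^\circ$. Summing against $\binom nk$ over $n\ge k$ gives $b_k\sim\varpi b_k^\circ$.

Equations (S8) and (S16) now prove the theorem, with $A_n=C_0/(\lambda\varpi g(n))$. The two forms of (6) are equivalent because $z\sim y$ and $y$ is monotone. ∎

## IV. Dependence on the Interval Law

### A. Proof of Proposition 3

Sufficiency is part of Theorem 1. For necessity, suppose that $\sum_k\varphi(k)^{1/M}<\infty$. Take $V=1$ and vesicle content exactly $M$, so that $\psi=\rho\varphi$. Put
$$\tilde F_k=\exp\Big(\int_0^k\ln y-\frac M2\ln y(k)\Big),\qquad x_k=b_k\tilde F_k/\tilde F_0,$$
and $x_k=0$ for $k<0$. Using (S7) with $\ln y$ in place of $\sigma$, recursion (5) becomes
$$x_k=(1+\eta_k')x_{k-M}+\sum_{i=1}^{M-1}a_{k,i}\,x_{k-i},\qquad0\le a_{k,i}\le C\rho^{1/M}\varphi(k)^{1/M}.$$
Here $\eta'_k\ge0$ is summable. Both $\eta'_k$ and $C$ are independent of $\rho$, because $(\ln y)'$ is.

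Since $x_0=1$, the sequence $x_k$ is bounded uniformly in $\rho$. It satisfies $x_k\ge1$ for $k\equiv0$, and $x_k\le C\rho^{1/M}$ otherwise. By (S4), $\tilde F_{k+1}/\tilde F_k\sim F_{k+1}/F_k$. Along multiples of $M$, therefore,
$$g(1)/g(0)=\lim x_{k+1}/x_k\le C\rho^{1/M}.$$
For small $\rho$, the amplitude is not constant. ∎

### B. Proof of Corollary 4

For both trains, $\psi(\theta)\asymp\theta^{-\chi}$ with $\chi\le M$. So (6) holds, and $\varepsilon(\theta)$ decays like a power of $\theta$.

Near zero, the ratio of the two interval densities is $1+\nu t+O(t^2)$. Expanding the Laplace integrals at zero shows that corresponding weights $w_\theta$ have ratio $1+O(1/\theta)$. For $\psi$, the ratio is $1+\chi\nu/\theta+O(\theta^{-2})$.

Let $u=\sigma-\sigma^{(P,f_0)}$. Subtract the two versions of (S3), and bound the paths other than $\omega_*$ as in Lemma 3. This gives
$$Mu+\chi\nu/\theta=O\big(\theta^{-2}+\varepsilon(\theta)(1/\theta+|u|)\big).$$
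Hence $u+\chi\nu/(M\theta)$ is integrable at infinity and tends to zero. By Lemma 3,
$$F_k/F_k^{(P,f_0)}\sim Ck^{-\chi\nu/M}.$$

In $h^{(P,f_0)}(n)$, the ratio of the terms $k-1$ and $k$ is at most $Ck/((n-k+1)y(k))$. For each $t<1$, the terms with $k\le tn$ therefore have exponentially small relative weight. It follows that $h(n)/h^{(P,f_0)}(n)\sim Cn^{-\chi\nu/M}$. For each train, $\langle T_n\rangle$ is equivalent to a constant multiple of its function $h(n)$, which proves the claim. ∎

## References

[1] J. Hauke, J. B. Voits and U. S. Schwarz, Activation in vesicle-mediated signaling shaped by batch arrival statistics, arXiv:2605.06456 (2026).

[2] K. Rijal, N. I. C. Müller, E. Friauf, A. Singh, A. Prasad and D. Das, *Phys. Rev. Lett.* **132**, 228401 (2024).

[3] L. Takács, *Introduction to the Theory of Queues* (Oxford University Press, 1962).

[4] A. Brandt and H. Sulanke, On the GI/M/∞ queue with batch arrivals of constant size, *Queueing Systems* **2**, 187 (1987).

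[5] J. Brémont, Beyond Poisson: first-passage asymptotics of renewal shot noise, arXiv:2510.21670.

[6] Y. Wang and J. Zhang, Exact mean first-passage time and a Poisson-smoothing crossover in renewal shot noise, arXiv:2611.18675 (2026).

[7] C. M. Goldie and R. Grübel, Perpetuities with thin tails, *Adv. Appl. Probab.* **28**, 463 (1996).

[8] B. Kołodziejek, On perpetuities with light tails, arXiv:1711.08912.

[9] A. Iksanov and O. Iksanov, On the tails of Dickman-like perpetuities, arXiv:2604.14396 (2026).

[10] S. C. Harris and M. I. Roberts, The many-to-few lemma and multiple spines, *Ann. Inst. H. Poincaré Probab. Statist.* **53**, 226 (2017).

[11] Z. Benzaid and D. A. Lutz, Asymptotic representation of solutions of perturbed systems of linear difference equations, *Stud. Appl. Math.* **77**, 195 (1987).

[12] J. L. Doob, J. L. Snell and R. E. Williamson, Application of boundary theory to sums of independent random variables, in *Contributions to Probability and Statistics* (Stanford University Press, 1960).

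[13] J. Keilson, A limit theorem for passage times in ergodic regenerative processes, *Ann. Math. Statist.* **37**, 866 (1966).

[14] M. Assaf and B. Meerson, WKB theory of large deviations in stochastic populations, *J. Phys. A* **50**, 263001 (2017).

[15] W. K. Hayman, A generalisation of Stirling's formula, *J. Reine Angew. Math.* **196**, 67 (1956).

[16] J. F. C. Kingman, A convexity property of positive matrices, *Quart. J. Math.* **12**, 283 (1961).

[17] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58**, 13 (1963).
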